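# Minimax Regret of Multinomial Logit Contextual Bandits with ReLU Network Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of multinomial logit (MNL) contextual bandits whose utility is a ReLU network of fixed architecture. For smooth networks, a geometric condition on the squared loss is known to give $\tilde O(\sqrt T)$ regret for any number $N$ of items. We show that this fails already for one ReLU neuron. Under the same condition, the minimax regret in input dimension $d$ is
$$\tilde\Theta\Big(\min\Big\{\sqrt{NT},\;T^{\frac{2m+2}{3m+4}}\Big\}\Big),$$
where $m=0$ for concave networks, $m=(d-1)/2$ for convex networks, and $m=d$ for general networks. Without the condition, the exponent becomes $(m+1)/(m+2)$. In particular, concave networks of any depth admit $\tilde O(\sqrt T)$ regret against adversarial item sets, with no identifiability assumption. For general networks under the geometric condition, we also attain the optimal exponent with one likelihood minimization followed by polynomial-time updates.

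## 1 Introduction

In an MNL contextual bandit, a seller repeatedly offers a few items from a large catalogue and sees which one is bought. Purchase probabilities depend on an unknown utility function of the item features. A neural network is a natural model for this function, and one wants regret bounds that do not grow with the catalogue.

Hwang, Kim and Oh [9] obtain such a bound without the neural tangent kernel (NTK) approximation. They assume that the squared loss grows away from the set of true parameters, fit a pilot network, and then linearize. Their regret is $\tilde O(\sqrt T)$. The argument needs a bounded Hessian in the weights, so it excludes ReLU networks.

For ReLU networks the evidence is mixed. Xu et al. [16] obtain $\tilde O(\sqrt T)$ for a sum of neurons when every point of the sphere is available. Dong et al. [5] show that one neuron can hide a small region of high reward, but their instances have no growth condition. This leaves a basic question: *which ReLU utilities admit $\sqrt T$ regret independently of the number of items, and what is the optimal regret for the others?*

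Our contributions are as follows.

- **Matching bounds.** We prove all six rates in Table 1, together with their dependence on $N$. The exponents depend only on the input dimension and the shape of the utility.
- **The geometric condition does not give $\sqrt T$.** One neuron has exponent $(2d+2)/(3d+5)$, and no ReLU architecture exceeds $(2d+2)/(3d+4)$. Both tend to $2/3$, the exponent of explore-then-commit. The lower bounds use i.i.d. features.
- **Concavity does give $\sqrt T$.** Networks with diminishing returns need no growth condition, stochastic contexts or convex action set.
- **An efficient optimal algorithm.** For general networks, we replace linearization by a partition adapted to the kinks of the pilot network. At fixed depth, its regret is polynomial in the network size.

**Table 1.** Minimax regret for large $N$, up to logarithmic factors. For smaller $N$, take the minimum with $\sqrt{NT}$. Smooth utilities under the geometric condition have regret $\tilde O(T^{1/2})$ [9].

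| ReLU utility | $m$ | With the geometric condition | Without it |
|---|---|---|---|
| Concave | $0$ | $T^{1/2}$ | $T^{1/2}$ |
| Convex | $(d-1)/2$ | $T^{(2d+2)/(3d+5)}$ | $T^{(d+1)/(d+3)}$ |
| General | $d$ | $T^{(2d+2)/(3d+4)}$ | $T^{(d+1)/(d+2)}$ |

The bottom-right entry is the classical Lipschitz bandit rate [11]. Appendix A credits the other earlier ideas that we use.

## 2 Preliminary

**Notations.** Write $z_+=\max(z,0)$ and $\operatorname{clip}(z)=\max(-1,\min(z,1))$. These maps and $\lfloor\cdot\rfloor$ act coordinatewise on vectors. Unmarked norms are Euclidean, and a maximum over an empty assortment is zero. The squared Hellinger distance is $\mathsf H^2(p,q)=1-\sum_i\sqrt{p_iq_i}$.

Constants $c,C>0$ may depend on the utility class, the capacity $K$ and the growth constant $\mu$. They never depend on $N$, $T$, the true parameter or the contexts. The notation $\tilde O$ hides a factor $C\log^C T$. We assume $T\ge2$.

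### 2.1 Problem Setting

**MNL contextual bandits.** In round $t$, the learner sees features $x_{t1},\dots,x_{tN}\in\mathcal X=[-1,1]^d$ and revenues $r_{t1},\dots,r_{tN}\in[0,1]$. These may depend on the past. The learner offers $S_t\subset[N]$ with $|S_t|\le K$ and observes $i_t\in S_t\cup\{0\}$, drawn from $p_t(\cdot\mid S_t,w^*)$. Here
$$p_t(0\mid S,w)=\frac1{1+\sum_{j\in S}e^{f_w(x_{tj})}},\qquad p_t(i\mid S,w)=e^{f_w(x_{ti})}\,p_t(0\mid S,w)\quad(i\in S).$$
Let $R_t(S,w)=\sum_{i\in S}r_{ti}\,p_t(i\mid S,w)$. Let $S_t(w)$ be a maximizer over $|S|\le K$, with value $V_t(w)$. The regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big[V_t(w^*)-R_t(S_t,w^*)\big].$$

**ReLU networks.** Fix hidden widths $n_1,\dots,n_L$ and put $n=\sum_l n_l$. A parameter $w=(W^l,b^l)_{l\le L+1}\in\mathbb R^{d_w}$ defines
$$a^0=x,\qquad h^l=W^la^{l-1}+b^l,\qquad a^l=(h^l)_+,\qquad f_w(x)=h^{L+1}\in\mathbb R.$$
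A *class* is an architecture together with a compact set $\mathcal W\subset\mathbb R^{d_w}$. It is *concave* or *convex* if every $f_w$ with $w\in\mathcal W$ has that property on $\mathcal X$. Any class counts as *general*. We set $m=0$, $m=(d-1)/2$ and $m=d$ in these three cases.

**Assumption 1 (Realizability).** The learner knows the class, and $w^*\in\mathcal W$.

By compactness there are $B,D,\Lambda\ge1$ such that $|f_w|\le B$, $\operatorname{diam}\mathcal W\le D$, and every coordinate of every $h^l(x)$ is $\Lambda$-Lipschitz in $w$. Put
$$\Gamma=1+Ke^B,\qquad \zeta=d_w\log(1+2\Lambda DT)+\log T+1.$$
We write $g_w=f_w-f_{w^*}$ and $\mathcal W^*=\{w\in\mathcal W:g_w\equiv0\text{ on }\mathcal X\}$.

A *net* of a subset of $\mathcal W$ is a maximal $1/(\Lambda T)$-separated subset. It has at most $(1+2\Lambda DT)^{d_w}$ points and approximates each utility in that subset uniformly within $1/T$.

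### 2.2 Challenges of Learning with ReLU Utilities

A pilot phase of length $t_0$ locates the parameter within $\rho\approx t_0^{-1/2}$. For a smooth network, linearization then has error $\rho^2$, and balancing $t_0$ against $T\rho^2$ gives $\sqrt T$. Near a ReLU kink the error has order $\rho$, and all the profitable items may lie there.

Moving a kink slightly can raise the utility of one item while leaving its competitors unchanged. The learner must then try the candidates separately, or pay for unprofitable items that reveal the parameter. The regret depends on how many such candidates fit near the kinks. Only increases in utility need to be counted, which is why convex and concave networks behave differently.

## 3 Main Results

### 3.1 Algorithms

Both algorithms have two phases and share the first.

**Pilot phase.** Offer $\{1\}$ in rounds $1,\dots,t_0$ and compute
$$\hat w\in\arg\min_{w\in\mathcal W}\mathcal L(w),\qquad \mathcal L(w)=-\sum_{t\le t_0}\log p_t(i_t\mid\{1\},w).$$
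Set $\rho=5\Gamma\sqrt{\zeta/(\mu t_0)}$, with $\mu$ from Assumption 3 below. If $t_0=0$, take any $\hat w\in\mathcal W$ and $\rho=D$.

**Posterior sampling phase.** The first algorithm runs Feel-Good Thompson sampling [17, 18] near the pilot estimate.

> **Algorithm 1 (Local-FGTS).** Inputs: $t_0$ and $\lambda\in(0,1]$.
>
> 1. Run the pilot phase. Let $\mathcal G$ be a net of $\{w\in\mathcal W:\|w-\hat w\|\le\rho\}$.
> 2. In each round $t>t_0$, draw $w_t\in\mathcal G$ from
> $$q_t(w)\propto\prod_{t_0<s<t}\sqrt{p_s(i_s\mid S_s,w)}\;e^{\lambda V_s(w)},$$
> and offer $S_t=S_t(w_t)$.

**Optimistic phase.** The second algorithm avoids enumerating parameters. For $\bar w\in\mathcal W$ with pre-activations $\bar h^l$, define
$$\Phi_{\bar w,\rho}(x)=\Big(x,\ \operatorname{clip}\frac{\bar h^1(x)}{\Lambda\rho},\ \dots,\ \operatorname{clip}\frac{\bar h^L(x)}{\Lambda\rho}\Big)\in[-1,1]^{d+n}.$$
This map magnifies the neighborhood of each kink. For an integer $J\ge0$, the *cells* are the level sets of $x\mapsto\lfloor J\Phi_{\hat w,\rho}(x)\rfloor$. For each cell $\chi$, keep three statistics over the past rounds $s>t_0$:

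- $\tau_\chi$, the number of rounds in which an item of $\chi$ was offered;
- $A_\chi$, the number of rounds in which such an item was bought;
- $O_\chi=\sum_s\mathbf 1\{i_s=0\}\sum_{i\in S_s:\,x_{si}\in\chi}e^{f_{\hat w}(x_{si})}$.

Let $\beta_\chi=\Gamma^3\sqrt{2\log(2T)/\tau_\chi}$, with $\beta_\chi=\infty$ if $\tau_\chi=0$.

> **Algorithm 2 (Kink-UCB).** Inputs: $t_0$, $J$ and $\varepsilon$.
>
> 1. Run the pilot phase.
> 2. In each round $t>t_0$, give an item $i$ in cell $\chi$ the utility
> $$u_{ti}=f_{\hat w}(x_{ti})+\log(A_\chi/O_\chi)+3\beta_\chi+\varepsilon$$
> if $\beta_\chi\le1/2$ and $A_\chi O_\chi>0$. Otherwise set $u_{ti}=B$.
> 3. Offer an optimal assortment for the utilities $u_{ti}$.

### 3.2 Regret Bounds

The following assumptions are those of [9].

**Assumption 2 (Stochastic start).** In rounds $t\le\lceil T^{2/3}\rceil$, the features are drawn i.i.d. from an unknown distribution $\mathcal D$, independently of the past.

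**Assumption 3 (Geometric condition).** For a known $\mu>0$ and all $w\in\mathcal W$,
$$\mathbb E_{x\sim\mathcal D}\,g_w(x)^2\ge\mu\operatorname{dist}(w,\mathcal W^*)^2.$$

**Discussion of assumptions.** The condition in [9] sums the squared error over a random assortment, which changes it by a factor depending on the mean assortment size. It also permits growth of order $\operatorname{dist}^\gamma$ with $\gamma<2$. Since $\operatorname{dist}^\gamma\ge D^{\gamma-2}\operatorname{dist}^2$, the two conditions agree up to constants.

We consider two settings, with exponents
$$\alpha=\frac{2m+2}{3m+4}\quad\text{under Assumptions 1–3},\qquad\quad \alpha=\frac{m+1}{m+2}\quad\text{under Assumption 1 alone}.$$

**Theorem 1 (Upper bound).** *In either setting and for every class, Algorithm 1 with the inputs given in Appendix F satisfies*
$$\mathrm{Regret}_T=\tilde O\big(\min\{\sqrt{NT},T^\alpha\}\big).$$

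**Theorem 2 (Lower bound).** *For every $d$ and each of the three shapes, there are a class of that shape and a constant $\mu>0$ with the following property. In either setting, for every $K$, every $N\ge80K$ and every $T\ge C$, every algorithm satisfies*
$$\mathrm{Regret}_T\ge c\min\{\sqrt{NT},T^\alpha\}$$
*on some instance whose features are i.i.d. in all rounds.*

*For the convex shape with $d\ge2$, the class is one neuron $(v^\top x+b)_+$ with $(v,b)\in[-1,1]^{d+1}$. For the general shape, the hidden widths are $(2d,2)$, $\mu=1/4$, and all revenues equal one.*

**Theorem 3 (Efficient algorithm).** *Suppose Assumptions 1–3 hold, and let $\alpha=(2d+2)/(3d+4)$. Put $P=3(d+n)\prod_l(n_l+1)$, and let $\Lambda'$ be the constant of Lemma 2. Run Algorithm 2 with*
$$t_0=\lceil T^\alpha\rceil,\qquad J=\lfloor T^{1/(3d+4)}/P\rfloor,\qquad \varepsilon=2\Lambda'\rho/(J+1).$$
*Then, for an absolute constant $C_0$,*
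$$\mathrm{Regret}_T\le C_0\Big(\Gamma\Lambda'P\sqrt{\zeta/\mu}+\Gamma^3\sqrt{K\log T}\Big)T^\alpha.$$

**Discussion of the theorems.** In Theorem 2, the class, $\mu$ and the lower bound on choice probabilities stay fixed as $T$ grows. Only the true parameter and the context distribution vary. The smoothness assumption of [9] therefore cannot be dropped: one neuron in the plane already forces regret $T^{6/11}$. The geometric condition still helps, since it keeps every exponent below $2/3$.

Theorem 1 is a statistical result for a fixed architecture. Algorithm 1 stores $T^{O(d_w)}$ parameters. Its constants grow quickly with the network size, as does the power of $\log T$ in the concave case.

In Theorem 3, the factors $\Lambda'$ and $P$ are polynomial in $d$, $n$ and the largest weight at fixed depth. As in [9], the pilot is a global minimizer of a non-convex loss. Each later round needs only $N$ forward passes, table look-ups and one MNL assortment optimization, which takes polynomial time [15].

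### 3.3 Regret Analysis

We state the main steps here and prove them in the appendix.

**Convergence of the pilot.** The first step is the analogue of Lemma 1 in [9]. It needs no smoothness.

**Lemma 1.** *Under Assumptions 1–3, if $1\le t_0\le\lceil T^{2/3}\rceil$, then $\operatorname{dist}(\hat w,\mathcal W^*)\le\rho$ with probability at least $1-1/T$.*

**Geometry near the kinks.** The difference of two nearby networks can have slope of order one. In the coordinates $\Phi$, its slope is $O(\rho)$, and the domain is still $d$-dimensional.

**Lemma 2.** *There is a constant $\Lambda'$, depending only on the class, such that the following holds for all $\bar w\in\mathcal W$, $\rho>0$ and $\Phi=\Phi_{\bar w,\rho}$.*

*(a) If $w\in\mathcal W$ and $\|w-\bar w\|\le\rho$, then $g=f_w-f_{\bar w}$ satisfies $|g(x)-g(x')|\le\Lambda'\rho\,\|\Phi(x)-\Phi(x')\|_\infty$.*

*(b) For each integer $J\ge1$, the map $\lfloor J\Phi\rfloor$ takes at most $(PJ)^d$ values.*

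**Counting hidden improvements.** We use a local, one-sided version of the star number [7]. Let $\theta=\frac12\,5^{-2^n(d+2)}$ in the concave case and $\theta=\frac12$ otherwise. A *$(\delta,\rho)$-star* is a finite family of pairs $(x_j,w_j)\in\mathcal X\times\mathcal W$ with
$$\|w_j-w^*\|\le\rho,\qquad g_{w_j}(x_j)\ge\delta,\qquad |g_{w_j}(x_k)|<\theta\delta\quad(k\ne j).$$

**Lemma 3.** *Every $(\delta,\rho)$-star has at most $C(1+\rho/\delta)^m\log^C(2+1/\delta)$ members.*

This is where the three shapes separate. The next lemma converts the count into regret for adversarial contexts.

**Lemma 4.** *Condition on a pilot phase with $\|\hat w-w^*\|\le\rho$. Let $\varepsilon\in[1/T,1]$ and $M\ge1$. Suppose that either $M\ge N$, or every $(\delta,2\rho)$-star with $\delta\ge\varepsilon$ has at most $M$ members. With $\lambda=(MT)^{-1/2}$, the regret of Algorithm 1 after the pilot phase is at most*
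$$\varepsilon T+C\sqrt{MT}\log^2T.$$

Together these lemmas give regret about $t_0+\varepsilon T+\sqrt{T(\rho/\varepsilon)^m}$. The lower bound realizes the same balance of three terms.

## 4 Conclusion

We found the minimax regret for concave, convex and general ReLU utilities, with and without the geometric condition. The rates describe the hardest class of each shape, and particular classes may be easier.

Two questions remain open. The first is to find efficient optimal algorithms for the concave and convex shapes. The second is the exact exponent for one hidden layer with output weights of both signs, which our results place between the convex and general rows of Table 1. Three parallel neurons can isolate a thin slab, so this case leads to incidence problems of the kind studied in [3].

# Appendix

## A Related Works

**Non-linear MNL bandits.** Zhang and Luo [18] treat general value classes. The $\sqrt{NT}$ branch of Theorem 1 is of the same type as their bounds. The two-phase design and the geometric condition come from [9], which builds on [12]. Estimating attraction from purchase and no-purchase counts, and the monotonicity of optimal revenue, go back to [2].

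**Neural and shape-constrained bandits.** NTK analyses such as [10] assume that the reward lies in a kernel space. The bound of [16] has a burn-in governed by the distance from the best action to the nearest kink. General item sets have no such gap. Bandit convex optimization [1] gives $\sqrt T$ for concave rewards, but it queries points of a fixed convex set. Work on single-index bandits [4, 13] concerns an unknown link of one linear feature.

**Techniques.** The potential in Appendix E is from [17]. The convex count uses Minty's change of variables [14]. The concave count uses a variant of the slab coresets of [6], whose argument we adapt in Lemma 5. The lower bounds combine rewards hidden in caps, as in [5], with informative but costly actions, as in [8].

## B Proof of Lemma 1

Let $H(w)$ be the squared Hellinger distance between the single-item choice laws under $w$ and $w^*$, averaged over $x\sim\mathcal D$. By independence,
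$$\mathbb E\,e^{-(\mathcal L(w)-\mathcal L(w^*))/2}=(1-H(w))^{t_0}\le e^{-t_0H(w)}.$$
Apply Markov's inequality and a union bound over a net of $\mathcal W$. With probability at least $1-1/T$, every net point satisfies
$$t_0H(w)\le\tfrac12\big(\mathcal L(w)-\mathcal L(w^*)\big)+\zeta-1.$$

Take a net point $w$ with $\|f_w-f_{\hat w}\|_\infty\le1/T$. Lemma 7(b) gives $\mathcal L(w)\le\mathcal L(\hat w)+2\le\mathcal L(w^*)+2$, so $H(w)\le\zeta/t_0$. By Lemma 7(c),
$$\|g_{\hat w}\|_{L^2(\mathcal D)}\le4\Gamma\sqrt{\zeta/t_0}+1/T\le5\Gamma\sqrt{\zeta/t_0}.$$
Assumption 3 now gives the claim. ∎

## C Proof of Lemma 2

**(a)** Bars denote quantities computed at $\bar w$. Call a function $\psi$ *controlled* if
$$\|\psi(x)-\psi(x')\|_\infty\le C\rho\,\|\Phi(x)-\Phi(x')\|_\infty\quad\text{for all }x,x'.$$
We show by induction that $e^l=h^l-\bar h^l$ and $a^l-\bar a^l$ are controlled. The induction starts from $a^0-\bar a^0=0$. Next,
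$$e^l=(W^l-\bar W^l)\bar a^{l-1}+(b^l-\bar b^l)+W^l(a^{l-1}-\bar a^{l-1}).$$
The first term is $C\rho$-Lipschitz in $x$, and $x$ is part of $\Phi(x)$. The second term is constant. The third is controlled by induction. Hence $e^l$ is controlled.

For $l\le L$, put $\tilde h=\Lambda\rho\operatorname{clip}(\bar h^l/(\Lambda\rho))$, which is controlled by the definition of $\Phi$. Since $\|e^l\|_\infty\le\Lambda\rho$,
$$a^l-\bar a^l=(\bar h^l+e^l)_+-(\bar h^l)_+=(\tilde h+e^l)_+-\tilde h_+ .$$
Indeed, both expressions equal $e^l$ in coordinates where $\bar h^l\ge\Lambda\rho$, and both vanish where $\bar h^l\le-\Lambda\rho$. In the other coordinates $\tilde h=\bar h^l$. Thus $a^l-\bar a^l$ is controlled.

Finally, $g=e^{L+1}$. Each layer increases the constant by a factor polynomial in $d$, $n$, $\Lambda$ and the largest weight, at fixed depth.

**(b)** We use the standard bound for hyperplane arrangements: $q$ affine functions $\ell_i$ on $\mathbb R^d$ produce at most $(q+1)^d$ patterns $(\mathbf 1\{\ell_i(x)\ge0\})_{i\le q}$.

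Applying this layer by layer gives at most $\prod_l(n_l+1)^d$ activation patterns. Given the activation pattern, all pre-activations are affine. The value of $\lfloor J\Phi\rfloor$ is then determined by $2J(d+n)$ affine threshold tests, which produce at most $(3J(d+n))^d$ patterns. Multiplying gives $(PJ)^d$. ∎

## D Proof of Lemma 3

Write $g_j=g_{w_j}$.

**General classes.** Apply Lemma 2 at $\bar w=w^*$ with $J=\lceil2\Lambda'\rho/\delta\rceil$. If $x_j$ and $x_k$, with $j\neq k$, had the same value of $\lfloor J\Phi\rfloor$, then $g_j(x_k)\ge\delta-\Lambda'\rho/J\ge\delta/2$. This contradicts the definition of a star. So the star has at most $(PJ)^d$ members.

**Affine pieces.** For $\sigma\in\{0,1\}^n$, let $\ell_{w,\sigma}$ be the affine function obtained by fixing the gates of the network to $\sigma$. Its coefficients are polynomials in $w$, so they are bounded and Lipschitz on $\mathcal W$.

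Call $\sigma$ *essential* for $w$ if the closed set $\{x\in\mathcal X:f_w(x)=\ell_{w,\sigma}(x)\}$ has nonempty interior. These finitely many sets cover $\mathcal X$, and the inessential ones are nowhere dense. Hence the essential ones already cover $\mathcal X$. An affine function that agrees with a convex function on an open set supports it. Therefore a convex $f_w$ is the maximum of its essential pieces, and a concave $f_w$ is their minimum.

At the cost of a factor $2^n$ in size, pass to a subfamily on which $f_{w^*}(x_j)=\ell^*(x_j)$ for one affine function $\ell^*$.

**Convex classes.** At the cost of another factor $2^n$, assume that one pattern $\sigma$ is essential for every $w_j$ and satisfies $f_{w_j}(x_j)=\ell_{w_j,\sigma}(x_j)$. Put $\psi_j=\ell_{w_j,\sigma}-\ell^*$. For $j\ne k$,
$$\psi_j(x_j)\ge\delta,\qquad \psi_j(x_k)\le g_j(x_k)<\delta/2,\qquad\|\nabla\psi_j-\nabla\psi_k\|_\infty\le C\rho.\tag{1}$$

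If at least two members remain, all the gradients are nonzero. At the cost of a factor $2d$, assume that their coordinate of largest magnitude has the same index and sign. After permuting and reflecting coordinates, write
$$x_j=(y_j,z_j)\in\mathbb R^{d-1}\times\mathbb R,\qquad\nabla\psi_j=s_j(v_j,1),\qquad s_j>0,\quad\|v_j\|_\infty\le1.$$
Relabel so that $s_1=\max_js_j$. By (1),
$$z_j-z_k+v_j^\top(y_j-y_k)>\frac{\delta}{2s_1}.$$
Adding the same inequality with $j$ and $k$ exchanged gives
$$(v_j-v_k)^\top(y_j-y_k)>\delta/s_1.\tag{2}$$
For $d=1$ this is impossible, so only one member remains.

For $d\ge2$, define $\xi_j=y_j+s_1(v_j-v_1)/\rho$. We have
$$s_1(v_j-v_1)=(s_1-s_j)v_j+(s_jv_j-s_1v_1),$$
so (1) gives $\|\xi_j\|\le C$. By (2) and the inequality $\|a+b\|^2\ge4a^\top b$,
$$\|\xi_j-\xi_k\|^2>4\delta/\rho.$$
A ball of radius $C$ in $\mathbb R^{d-1}$ contains at most $C(1+\rho/\delta)^{(d-1)/2}$ points with this separation.

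**Concave classes.** List the functions $\ell_{w_j,\sigma}-\ell^*$, for $\sigma$ essential for $w_j$, as $\psi_j^1,\dots,\psi_j^{2^n}$, repeating entries if needed. Then $g_j(x_k)=\min_b\psi_j^b(x_k)$ for all $j,k$. Hence
$$\min_b|\psi_j^b(x_j)|\ge\delta,\qquad\min_b|\psi_j^b(x_k)|<\theta\delta\quad(k\ne j).\tag{3}$$
The first inequality uses concavity: every piece is at least $\delta$ at $x_j$.

Let $C_1$ bound the $\ell_1$-norms of the coefficient vectors of all these functions. Apply Lemma 5 below with $2^n$ blocks, each equal to $v_k^b=C_1(1,x_k)/(\theta\delta)$. Thus $\nu=2^n(d+2)$, and the resulting set $I'$ has at most $C\log^C(2+1/\delta)$ members.

Fix $j$ and let $\omega^b$ be the coefficient vector of $\psi_j^b$ divided by $C_1$. By (3), every $k\neq j$ has cost at most $1$, while $j$ has cost at least $1/\theta>5^\nu$. Therefore $j\in I'$. Since $j$ was arbitrary, $I'$ contains the whole subfamily. ∎

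### D.1 A Technical Lemma

**Lemma 5 (after [6]).** *Let $I$ be finite and $H\ge1$. For $j\in I$ and $b=1,\dots,k$, let $v_j^b\in\mathbb R^{d_b}$ satisfy $\|v_j^b\|_\infty\le H$. For $\omega=(\omega^1,\dots,\omega^k)$ with $\|\omega^b\|_1\le1$, define the cost of $j$ as $\min_b|\langle\omega^b,v_j^b\rangle|$, with $\min\emptyset=\infty$. Put $\nu=\sum_b(d_b+1)$ and $F=1+\log_2H$.*

*There is a set $I'\subset I$ with $|I'|\le(3F)^{2^\nu-1}$ such that, for every $\omega$, cost at most $1$ on $I'$ implies cost at most $5^\nu$ on $I$.*

*Proof.* Call such a set a coreset. We induct on $\nu$. If $I$ is empty there is nothing to prove. If $k=0$, any singleton works because the hypothesis never holds. If $d_1=0$, all costs vanish and the empty set works.

Otherwise let $\pi_j$ be the first coordinate of $v_j^1$. Split $I$ into
$$I_0=\{j:|\pi_j|\le1\},\qquad I_s=\{j:2^{s-1}<|\pi_j|\le2^s\}\quad(1\le s\le\lceil\log_2H\rceil).$$
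Let $I'$ be the union of the following sets.

1. For each $s\ge1$, a coreset $E_s$ of $I_s$ with block $1$ removed.
2. For each $s\ge1$ and $e\in E_s$, a coreset of $I_0\cup\dots\cup I_s$ after this modification: replace $v_j^1$ by $v_j^1-(\pi_j/\pi_e)v_e^1$, delete its zero first coordinate, and divide all blocks by $3$.
3. A coreset of $I_0$ after deleting the first coordinate of $v_j^1$ and dividing all blocks by $3$.

In item 2 we have $|\pi_j/\pi_e|\le2$, so all entries remain bounded by $H$. Each of these instances has smaller $\nu$. If their coresets have size at most $Z\ge1$, then $|I'|\le FZ+FZ^2+Z\le3FZ^2$. This gives the size bound.

Now suppose that $\omega$ has cost at most $1$ on $I'$. Let $s$ be the largest index for which some $e\in E_s$ satisfies $|\langle\omega^1,v_e^1\rangle|\le1$. Set $s=0$ if there is none.

For $s'>s$, the set $E_{s'}$ has cost at most $1$ without using block $1$. Hence $I_{s'}$ has cost at most $5^{\nu-1}$.

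On $I_0\cup\dots\cup I_s$, use item 2 with this $e$, or item 3 if $s=0$. Before the division by $3$, the modification changes each cost by at most $2$. After the division, the modified cost is therefore at most $1$ on the corresponding coreset, and so at most $5^{\nu-1}$ throughout. The original cost is at most $3\cdot5^{\nu-1}+2\le5^\nu$. ∎

## E Proof of Lemma 4

Let $\mathbb E_t$ condition on the past and on the features and revenues of round $t$. Put
$$\Delta_t(w)=V_t(w)-V_t(w^*),\qquad H_t=\sum_{w,w'}q_t(w)q_t(w')\,\mathsf H^2\big(p_t(\cdot\mid S_t(w'),w),\,p_t(\cdot\mid S_t(w'),w^*)\big).$$

**Step 1: the potential.** Define
$$Z_t=\frac1{|\mathcal G|}\sum_{w\in\mathcal G}\ \prod_{t_0<s\le t}\sqrt{\frac{p_s(i_s\mid S_s,w)}{p_s(i_s\mid S_s,w^*)}}\;e^{\lambda\Delta_s(w)}.$$
Then $Z_{t_0}=1$. Some $w\in\mathcal G$ has $\|g_w\|_\infty\le1/T$, so Lemma 7(a,b) gives $\log Z_T\ge-\zeta-2$.

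Averaging the square root over $i_t$ gives one minus the squared Hellinger distance. For $|y|\le1$ we have $e^{-1}\le e^y\le1+y+y^2$. Consequently
$$\mathbb E_t\log\frac{Z_t}{Z_{t-1}}\le\mathbb E_t\frac{Z_t}{Z_{t-1}}-1\le\lambda\,\mathbb E_t\Delta_t(w_t)+\lambda^2-\frac{H_t}e.$$
Summing over $t$,
$$\mathbb E\sum_{t>t_0}\Big[-\Delta_t(w_t)+\frac{H_t}{e\lambda}\Big]\le\frac{\zeta+2}\lambda+\lambda T.\tag{4}$$

**Step 2: overestimation forces information.** Let $U(w)=\max_{i\in S_t(w)}g_w(x_{ti})_+$. When $U(w)>0$, let $x_w$ be a feature attaining this maximum. By Lemma 7(a), the regret of round $t$ is at most $-\Delta_t(w_t)+U(w_t)$.

Fix $\delta\ge\varepsilon$ and let $\mathcal G_\delta=\{w\in\mathcal G:U(w)\ge\delta\}$. Join $w,w'\in\mathcal G_\delta$ if $|g_w(x_{w'})|\ge\theta\delta$ or $|g_{w'}(x_w)|\ge\theta\delta$. Let $\mathcal N(w)$ be the neighborhood of $w$, which contains $w$ itself. A set of pairwise non-adjacent vertices is a $(\delta,2\rho)$-star whose points are distinct items of round $t$. It therefore has at most $M$ members.

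Give each vertex an independent exponential clock of rate $q_t(w)$. The vertices that ring first in their own neighborhoods are pairwise non-adjacent. Taking their expected number gives
$$\sum_{w\in\mathcal G_\delta}\frac{q_t(w)}{q_t(\mathcal N(w))}\le M.$$
Apply Cauchy–Schwarz, the definition of the edges, and Lemma 7(c), noting that $x_{w'}$ is offered in $S_t(w')$:
$$q_t(\mathcal G_\delta)^2\le M\sum_{w\in\mathcal G_\delta}q_t(w)q_t(\mathcal N(w))\le\frac{2M}{\theta^2\delta^2}\sum_{w,w'\in\mathcal G_\delta}q_t(w)q_t(w')g_w(x_{w'})^2\le\frac{32\Gamma^2MH_t}{\theta^2\delta^2}.$$
Take square roots and integrate over $\varepsilon\le\delta\le2B$. This gives
$$\mathbb E_tU(w_t)\le\varepsilon+C\sqrt{MH_t}\log T\le\varepsilon+\frac{H_t}{e\lambda}+C\lambda M\log^2T.$$

With (4), the regret is at most $\varepsilon T+(\zeta+2)/\lambda+C\lambda MT\log^2T$. Substituting $\lambda=(MT)^{-1/2}$ finishes the proof. ∎

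## F Proof of Theorem 1

In every case take $\lambda=(MT)^{-1/2}$.

If $N\le T^{2\alpha-1}$, take $t_0=0$, $\varepsilon=1/T$ and $M=N$. Lemma 4 gives $\tilde O(\sqrt{NT})$.

Otherwise take $\varepsilon=T^{\alpha-1}$, and let $M\ge1$ be the bound of Lemma 3 at $(\varepsilon,2\rho)$. That bound decreases in $\delta$, so it holds for all $\delta\ge\varepsilon$.

*Under Assumption 1 alone,* take $t_0=0$. Then $\rho=D$, and
$$M=\tilde O\big(T^{m/(m+2)}\big)=\tilde O\big(T^{2\alpha-1}\big).$$

*Under Assumptions 1–3,* take $t_0=\lceil T^\alpha\rceil$. The pilot phase and the failure event of Lemma 1 cost at most $t_0+1$. Off that event, replace $w^*$ by the point of $\mathcal W^*$ closest to $\hat w$. This changes no utility and ensures $\|\hat w-w^*\|\le\rho$. Now $\rho/\varepsilon=\tilde O(T^{1-3\alpha/2})=\tilde O(T^{1/(3m+4)})$, so
$$M=\tilde O\big(T^{m/(3m+4)}\big)=\tilde O\big(T^{2\alpha-1}\big).$$

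In both settings, Lemma 4 gives $\tilde O(T^\alpha)$. ∎

## G Proof of Theorem 2

### G.1 A Testing Lemma

We use $M\ge2$ points $x_1,\dots,x_M$, called *candidates*, each with revenue $1$. We choose parameters $w_0,\dots,w_M$ such that
$$f_{w_j}(x_k)=\varepsilon\,\mathbf 1\{j=k\}\qquad(0\le j\le M,\ 1\le k\le M).\tag{5}$$
To enforce the geometric condition, we also use a set $Q$ of *probes*, disjoint from the candidates. In this appendix, $\rho$ denotes a number with
$$\max_j\sup_Q|f_{w_j}-f_{w_0}|\le\rho\le1/8.\tag{6}$$
Probes must be *costly*: either they all have revenue $0$, or they all have revenue $1$ and $f_{w_0}\le-3/8$ on $Q$. Features are i.i.d. from one of
$$\mathcal D_0=\mathrm{Unif}\{x_1,\dots,x_M\},\qquad\mathcal D_1=\tfrac12\mathcal D_0+\tfrac12\mathrm{Unif}(Q).$$

**Lemma 6.** *Suppose that (5) holds, $N\ge40KM$, $\varepsilon\le1/2$ and $\varepsilon^2KT/M\le1/50$. Under $\mathcal D_0$, every algorithm has regret at least $c\,\varepsilon T$ for some $w_j$. If also (6) holds, probes are costly, and $\rho^2Te^{-N/8}\le1/50$, then under $\mathcal D_1$ every algorithm has regret at least $c\min\{\varepsilon T,\rho^{-2}\}$ for some $w_j$. The constant $c$ depends only on $K$.*

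*Proof.* We treat $\mathcal D_1$. For $\mathcal D_0$, omit all terms involving probes. Let $\phi(v)=v/(1+v)$, and let $\mathbb E_j$ and $\mathbb P_j$ refer to the true parameter $w_j$.

Call a round *full* if at least $K$ of its items are candidates. By Hoeffding's inequality, a round fails to be full with probability at most $e^{-N/8}$. Under $w_0$, offering a probe in a full round costs at least $\phi(K)-\phi(K-1+e^{-3/8})>0$. If the expected number of such rounds exceeds $1/(50\rho^2)$, we are done. Otherwise the total number $Y_Q$ of rounds in which a probe is offered satisfies $\rho^2\,\mathbb E_0Y_Q\le2/50$.

Let $Y_j$ be the total number of offered copies of $x_j$. Since $\sum_jY_j\le KT$, some $j\ge1$ has $\mathbb E_0Y_j\le KT/M$. The contexts have the same law under all parameters. So the chain rule and Lemma 7(b) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac12\big(\rho^2\,\mathbb E_0Y_Q+\varepsilon^2\,\mathbb E_0Y_j\big)\le3/100.$$
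By Pinsker's inequality, the total variation distance is at most $1/8$. Hence $\mathbb E_jY_j\le KT/M+KT/8\le5KT/8$.

The number of available copies of $x_j$ in a round is binomial with mean at least $20K$. By Chebyshev's inequality, it is at least $K$ with probability at least $9/10$. In such a round, the optimum under $w_j$ is at least $\phi(Ke^\varepsilon)$.

Under $w_j$, every probe has revenue zero or negative utility. An assortment with $y$ copies of $x_j$ therefore earns at most $\phi(K+y(e^\varepsilon-1))$. Its regret in such a round is at least $(K-y)\varepsilon\,\phi'(2K)$. Regret is nonnegative in all other rounds, so the total is at least
$$\varepsilon\,\phi'(2K)\Big(\frac9{10}-\frac58\Big)KT.\qquad∎$$

### G.2 The Three Classes

**The case $m=0$.** Take $f_{b,v}(x)=b+v\,(e_1^\top x+1)_+$ with $(b,v)\in[-1,1]^2$, where $e_1$ is the first basis vector. These functions are affine on $\mathcal X$, so the class is both concave and convex.

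Use the candidates $e_1,-e_1$ and the parameters $(0,0)$, $(0,\varepsilon/2)$, $(\varepsilon,-\varepsilon/2)$. They satisfy (5) with $M=2$. Under $\mathcal D_0$, the squared distance between two utilities is $\frac12\big((\Delta b)^2+(\Delta b+2\Delta v)^2\big)$. This form is positive definite, so Assumption 3 holds. Lemma 6 with $\varepsilon=(25KT)^{-1/2}$ gives regret $c\sqrt T$ in both settings.

**Convex classes with $d\ge2$.** Take one neuron with parameter in $[-1,1]^{d+1}$, and write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. Choose $y_1,\dots,y_M$ in the unit ball of $\mathbb R^{d-1}$ at pairwise distance at least $\gamma=c_dM^{-1/(d-1)}\le1$. Put $s=\varepsilon/\gamma^2$ and
$$x_k=(y_k,-s\|y_k\|^2),\qquad f_{w_0}=z_+,\qquad f_{w_j}=\big(z+2s\,y_j^\top y-s\|y_j\|^2+\varepsilon\big)_+.$$
Then $f_{w_0}(x_k)=0$ and $f_{w_j}(x_k)=(\varepsilon-s\|y_j-y_k\|^2)_+$, so (5) holds.

The pre-activations of $w_j$ and $w_0$ differ by at most
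$$\rho:=4\sqrt d\,s=C_d\,\varepsilon M^{1/m}.$$
When $\rho\le1/8$, all points and parameters are admissible. Let $Q=\{x\in\mathcal X:z\ge1/2\}$, with revenue $0$.

We check Assumption 3 under $\mathcal D_1$ for each $w^*\in\{w_0,\dots,w_M\}$. On $Q$ we have $f_{w^*}\ge3/8$. There are two cases for $w\in\mathcal W$.

- If $f_w>0$ throughout $Q$, then $g_w$ is affine on $Q$ with coefficient vector $w-w^*$. By equivalence of norms, its mean square on $Q$ is at least $c\|w-w^*\|^2$.
- Otherwise $|g_w|\ge3/8$ at some point of $Q$. Since $g_w$ is $2\sqrt d$-Lipschitz, its mean square on $Q$ is at least a positive constant. As $\mathcal W$ is bounded, this is again at least $c\|w-w^*\|^2$.

So Assumption 3 holds with $\mu$ depending only on $d$.

**General classes.** For $\|b\|_1+|\eta|\le1/8$, let
$$f_{b,\eta}(x)=\big(\eta-\|x-b\|_1\big)_+-\big(\|x-b\|_1-\eta-\tfrac12\big)_+.$$
Since $|t|=t_++(-t)_+$, this is a network with hidden widths $(2d,2)$. Each coordinate of $(b,\eta)$ enters two biases with coefficient $\pm1$. All other parameters are fixed.

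Choose distinct $x_1,\dots,x_M\in\varepsilon\mathbb Z^d$ with $\|x_k\|_1\le d\varepsilon M^{1/d}$. Take $w_0=(0,0)$, $w_j=(x_j,\varepsilon)$ and
$$\rho:=2d\,\varepsilon M^{1/m}.$$
When $\rho\le1/8$, distinct candidates have $\ell_1$-distance in $[\varepsilon,1/4]$, and (5) holds.

Let $Q$ be the set of $x\in\mathcal X$ whose coordinates all have magnitude at least $7/8$, with revenue $1$. On $Q$,
$$f_{b,\eta}(x)=\tfrac12-\|x\|_1+\operatorname{sign}(x)^\top b+\eta.$$
This gives (6) and shows that probes are costly. The signs are independent and uniform under $\mathrm{Unif}(Q)$. Hence two utilities have mean squared difference $\|\Delta b\|^2+(\Delta\eta)^2=\frac12\|\Delta w\|^2$ on $Q$. Assumption 3 therefore holds under $\mathcal D_1$ with $\mu=1/4$.

### G.3 Choice of Parameters for $m>0$

Take
$$M=\Big\lfloor\min\Big\{\frac N{40K},\,T^{2\alpha-1}\Big\}\Big\rfloor,\qquad\varepsilon=c_0\sqrt{M/T}.$$
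For $T\ge C$ we have $M\ge2$. In both constructions,
$$\rho^2=C_d^2c_0^2\,M^{1+2/m}/T.$$
In both settings $M\le T^{m/(m+2)}$, so $\rho\le C_dc_0$. Moreover,
$$\varepsilon^2KT/M=c_0^2K,\qquad\rho^2Te^{-N/8}\le C_d^2c_0^2\,M^{1+2/m}e^{-5M}.$$
All hypotheses of Lemma 6 therefore hold when $c_0=c_0(d,K)$ is small.

Under Assumption 1 alone, use $\mathcal D_0$. The regret is at least $c\,\varepsilon T\ge c\sqrt{MT}$.

Under Assumptions 1–3, use $\mathcal D_1$. Here $M\le T^{m/(3m+4)}$, so
$$\rho^2\sqrt{MT}=C_d^2c_0^2\big(M^{(3m+4)/m}/T\big)^{1/2}\le1.$$
Thus $\rho^{-2}\ge\sqrt{MT}$, and the regret is again at least $c\sqrt{MT}$.

Finally, $\sqrt{MT}\ge c\min\{\sqrt{NT},T^\alpha\}$. ∎

## H Proof of Theorem 3

Condition on a pilot phase in which the conclusion of Lemma 1 holds, and put $g=f_{w^*}-f_{\hat w}$. Two points in one cell have $\Phi$-distance at most $2/(J+1)$, including when $J=0$. By Lemma 2, $g$ varies by at most $\varepsilon$ on each cell, and the number of cells is
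$$M\le\max\{1,(PJ)^d\}\le T^{d/(3d+4)}=T^{2\alpha-1}.$$

Define $O_\chi^*$ like $O_\chi$, with $f_{w^*}$ in place of $f_{\hat w}$. In a round where $\chi$ is offered, the increments of $A_\chi$ and $O_\chi^*$ lie in $[0,\Gamma]$. They have the same conditional mean,
$$\sum_{i\in S_t:\,x_{ti}\in\chi}p_t(i\mid S_t,w^*)\ge\Gamma^{-2}.$$
Let $\Pi_\chi\ge\tau_\chi/\Gamma^2$ be the sum of these means. Apply the Azuma–Hoeffding inequality along the rounds in which $\chi$ is offered, with a union bound over cells and values of $\tau_\chi$. With probability at least $1-1/T$, at all times and in all cells with $\tau_\chi\ge1$,
$$\max\{|A_\chi-\Pi_\chi|,\ |O_\chi^*-\Pi_\chi|\}\le\Gamma\sqrt{2\tau_\chi\log(2T)}\le\beta_\chi\Pi_\chi.$$

On this event, $\beta_\chi\le1/2$ implies $A_\chi O_\chi>0$ and
$$|\log(A_\chi/O_\chi^*)|\le\log\frac{1+\beta_\chi}{1-\beta_\chi}\le3\beta_\chi.$$
Also, $\log(O_\chi^*/O_\chi)$ lies between the infimum and supremum of $g$ on $\chi$. Hence every item in such a cell satisfies
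$$0\le u_{ti}-f_{w^*}(x_{ti})\le6\beta_\chi+2\varepsilon.$$
In the remaining cells, $u_{ti}=B$ is still an upper bound and $6\beta_\chi>1$.

By Lemma 7(a), the optimistic optimal revenue is at least $V_t(w^*)$. Applying Lemma 7(a) to $S_t$, the regret of round $t$ is at most
$$2\varepsilon+\sum_{\chi\text{ offered}}\min\{1,6\beta_\chi\}.$$
The final counts satisfy $\sum_\chi\tau_\chi\le KT$. Sum over rounds, apply Cauchy–Schwarz, and add the pilot phase and the two failure events:
$$\mathrm{Regret}_T\le t_0+2+2\varepsilon T+M+12\Gamma^3\sqrt{2MKT\log(2T)}.$$
Here $M\le\sqrt{MT}\le T^\alpha$. Since $J+1\ge T^{1/(3d+4)}/P$, we also have
$$2\varepsilon T\le20\,\Gamma\Lambda'P\sqrt{\zeta/\mu}\;T^{1-\alpha/2-1/(3d+4)}=20\,\Gamma\Lambda'P\sqrt{\zeta/\mu}\;T^\alpha.\qquad∎$$

## I Auxiliary Lemma

For a utility vector $u\in\mathbb R^N$, write $R(S,u)$ for the expected revenue and $p_u$ for the choice law on $S\cup\{0\}$. The following facts are standard, and we include their proofs.

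**Lemma 7.** *Let $u,u'\in\mathbb R^N$ and $\Delta=\max_{i\in S}|u_i-u_i'|$.*

*(a) If $S$ is optimal for $u$, then $R(S,u)-R(S,u')\le\max_{i\in S}(u_i-u_i')_+$. In particular, the optimal revenue is nondecreasing in $u$ and $1$-Lipschitz in $\|\cdot\|_\infty$.*

*(b) Every outcome $i$ satisfies $|\log(p_u(i)/p_{u'}(i))|\le2\Delta$, and $\mathrm{KL}(p_u\|p_{u'})\le\Delta^2/2$.*

*(c) If $u,u'\in[-B,B]^N$, then all choice probabilities are at least $\Gamma^{-2}$, and $\Delta^2\le16\Gamma^2\,\mathsf H^2(p_u,p_{u'})$.*

*Proof.* (a) Put $R=R(S,u)$. For every $S'$ and $u'$,
$$R(S',u')-R=\frac{\sum_{i\in S'}e^{u_i'}(r_i-R)-R}{1+\sum_{i\in S'}e^{u_i'}}.$$
The numerator vanishes at $(S,u)$. Every $i\in S$ has $r_i\ge R$, since otherwise deleting it would increase the revenue. Let $\eta=\max_{i\in S}(u_i-u_i')_+$. At $(S,u')$, the numerator is at least $(e^{-\eta}-1)R\ge-\eta$, and the denominator is at least one.

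(b) Put $\xi_i=u_i'-u_i$ and $\xi_0=0$. Then $p_{u'}(i)=p_u(i)e^{\xi_i}/\mathbb E_{p_u}e^\xi$, which gives the first claim. By Hoeffding's lemma,
$$\mathrm{KL}(p_u\|p_{u'})=\log\mathbb E_{p_u}e^\xi-\mathbb E_{p_u}\xi\le\Delta^2/2.$$

(c) Every probability is at least $e^{-B}/\Gamma\ge\Gamma^{-2}$. We have $u_i=2\log\sqrt{p_u(i)}-2\log\sqrt{p_u(0)}$, and the logarithm is $\Gamma$-Lipschitz on $[1/\Gamma,1]$. Thus, for $i\in S$,
$$|u_i-u_i'|\le2\Gamma\sum_{k\in\{0,i\}}\Big|\sqrt{p_u(k)}-\sqrt{p_{u'}(k)}\Big|\le4\Gamma\,\mathsf H(p_u,p_{u'}).\qquad∎$$
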